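# CART Random Forests as One Greedy Tree Pruned at a Random Depth: An Exact Solution of the Split-Allocation Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Fan, Leng and Lv (2026) describe feature-subsampled population CART as an allocation process whose terminal law determines the forest risk. We ask what function the resulting forest computes. In their sparse linear midpoint model, the infinite forest is the single tree grown *without* subsampling, averaged over a random pruning depth. This holds exactly when the coefficients are within a factor of two of each other, and asymptotically for all coefficients when the subsampling rate exceeds an explicit threshold. When features are exposed independently, we solve the allocation process. Its terminal law is given by nonsymmetric Hall–Littlewood polynomials, its equilibrium is an explicit Gibbs measure, and the limiting fluctuation of the pruning depth has a product generating function. These results give exact constants for the tree and forest biases. They also give the worst-case ratio between the squared bias of the CART forest and that of the best split policy. In the settings above, this ratio is the golden ratio.

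## 1. Introduction

A random forest averages many greedy trees, each perturbed at every node by feature subsampling (Breiman 2001). The individual trees are easy to describe, but their average is not. A coordinate that is missed at one node gains priority at later nodes, so the splits along a branch are dependent.

Mei et al. (2026), hereafter MFLL, isolate this dependence in a masked-action allocation model. They show that greedy CART keeps the informative split counts close to balance. They then bound the risk, up to unspecified constants, under a moment assumption that they verify for two or three informative coordinates. They also give a depth-two example in which another policy yields a better forest. Their work leaves open the terminal law itself, the function to which the trees average, and the size of the optimality gap.

In this paper, we study these objects by ranking the individual splits according to their impurity decrease. Without subsampling, CART performs the splits in rank order. Write $\mu_n$ for its fit after $n$ splits. With subsampling, each branch performs an irregular set of splits, yet the depth-$\ell$ forest takes the form
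$$\bar\mu_\ell=\mathbb E[\mu_D]$$
for a random depth $D$. If each feature is exposed independently with probability $\gamma$, then at large depth $D$ behaves as the number of informative opportunities plus an independent error $\xi$, where
$$\mathbb E z^{\xi}=\prod_{l=1}^{s-1}\frac{(1-\tau^l)^2}{(1-\tau^lz)(1-\tau^l/z)},\qquad \tau=1-\gamma,$$
and $s$ is the number of informative coordinates. We make three contributions:

- We find the terminal law and the equilibrium of the allocation process under independent exposure, for all coefficients, sparsity levels and subsampling rates (Theorems 1 and 2).
- We prove the random-pruning representation, including for the fixed-size masks of MFLL (Theorems 3 and 4).
- We derive exact bias constants, and the sharp dimension-free bound $(1+\sqrt5)/2$ on the suboptimality of greedy splitting (Theorems 5 and 6).

### 1.1. Related works

Our risk criterion comes from Mei et al. (2024) and MFLL. In centered forests the split counts are multinomial (Biau 2012, Klusowski 2021). Theorem 1 is the greedy counterpart of that fact. Mentch and Zhou (2020) interpret feature subsampling as regularization, and Liu and Mazumder (2024) observe that it can reduce bias.

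The closest statistical result is due to Chen et al. (2025). They show that randomized forward selection with orthogonal features reweights coefficients monotonically by rank. They also obtain series formulas and logistic bounds for the limiting weights. There each feature is selected at most once, which corresponds formally to $s=\infty$ here. In a tree, a finite set of coordinates competes indefinitely.

The allocation process is a form of balanced allocation (Azar et al. 1999). Lemma 1 is the standard majorization coupling from that literature and from longest-connected-queue scheduling (Tassiulas and Ephremides 1993).

The algebra also has precedents. Van Peski (2022) relates symmetric Hall–Littlewood polynomials to sorted counts with geometric rates that favor the *largest* count. Our process favors the smallest count and keeps the coordinate labels. The energy in Theorem 2 is the length of an affine permutation, and its normalizing constant is Bott's formula (see Björner and Brenti 2005). The equilibrium is thus an affine relative of the Mallows measures of Gnedin and Olshanski (2012). Vielhaber and Canales (2007) observed similar stationary weights in a different chain. The product formula is a discrete analog of Rybicki's (1971) formula for a one-dimensional gravitating gas. To our knowledge, these structures have not previously been connected to CART.

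Section 2 sets up the model, and Section 3 solves the allocation process. Section 4 gives the pruning representation. Sections 5 and 6 treat risk and design, and Section 7 discusses limitations. The Supplementary Material contains the proofs.

## 2. Model and ranked-split formulation

### 2.1. Masks and policies

Let $X$ be uniform on $[0,1]^d$ and let $\mu(x)=\sum_{j\in S}\beta_jx_j$, with $s=|S|\ge2$ and every $\beta_j\ne0$. Trees have depth $\ell$ and split at midpoints.

Along a branch, the masks $U_1,U_2,\dots$ are i.i.d. nonempty subsets of $[d]$ with a permutation-invariant law. A *policy* chooses a coordinate in $U_t$, and may use past masks, past choices and auxiliary randomness. Let $N_t=(N_{t,j})_{j\in S}$ be the informative split counts at depth $t$. Put $q=\mathbb P(U_t\cap S\neq\varnothing)$, and let $M_\ell\sim\mathrm{Binomial}(\ell,q)$ count the masks that meet $S$.

Fix an ordering of $S$. Let $R\in\{1,\dots,s\}$ be the index of the first exposed coordinate, given that the mask meets $S$. Its law does not depend on the ordering. Two schemes are of particular interest.

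- *Fixed-size masks* are uniform $m$-subsets, as in MFLL. Here $\mathbb P(R=r)\propto\binom{d-r}{m-1}$.
- *Bernoulli masks* expose each coordinate independently with probability $\gamma\in(0,1)$, and an empty mask is redrawn. Here $\mathbb P(R=r)\propto\tau^{r-1}$ with $\tau=1-\gamma$.

On $S$, the two schemes have the same limit as $d\to\infty$ with $m=\lceil\gamma d\rceil$.

**Assumption 1.** For some $\tau\in(0,1)$, we have $\mathbb P(R=r+1)\le\tau\,\mathbb P(R=r)$ for all $r<s$.

Bernoulli masks satisfy Assumption 1 with equality. Fixed-size masks satisfy it with $\tau=1-(m-1)/(d-1)$ if $2\le m<d$, and with any $\tau$ if $m=d$.

### 2.2. Ranked splits and the ensemble objective

Let $(j,k)$ denote the $k$th split of coordinate $j$. Let $\epsilon_k(u)=\pm1$ according as the $k$th binary digit of $u$ is $1$ or $0$. Performing $(j,k)$ adds $\beta_j2^{-k-1}\epsilon_k(x_j)$ to the population leaf mean. These functions are orthogonal in $L^2$, and the squared norm $\beta_j^24^{-k-1}$ is the impurity decrease, or *gain*, of the split.

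Rank the splits by decreasing gain, breaking ties by a fixed order of the coordinates. Appendix C.5 treats random tie-breaking. Write $f_i$ and $w_i$ for the function and gain of rank $i$. The greedy policy $\pi_{\rm gr}$ chooses the exposed informative coordinate whose next split has the smallest rank. Without subsampling, its depth-$n$ fit is
$$\mu_n=\mathbb E\mu(X)+f_1+\dots+f_n .$$

Let $F_i^\pi$ be the probability that policy $\pi$ has not performed split $i$ by depth $\ell$, and put $F_i=F_i^{\pi_{\rm gr}}$. The infinite CART forest with population leaf means is
$$\bar\mu_\ell=\mu-\sum_{i\ge1}F_if_i.$$
By orthogonality, the expected squared $L^2$ error of an average of $B\le\infty$ independent trees is
$$\mathcal J_{\ell,B}(\pi)=\frac1B\sum_iw_iF_i^\pi+\Big(1-\frac1B\Big)\sum_iw_i(F_i^\pi)^2. \tag{1}$$
The two sums equal $\frac1{12}\sum_j\beta_j^2\,\mathbb E4^{-N_{\ell,j}}$ and $\frac1{12}\sum_j\beta_j^2\,\mathbb E4^{-\max(N_{\ell,j},N'_{\ell,j})}$, where $N'_\ell$ is an independent copy. Up to the factor $1/12$, they are the single-tree and cross-tree biases of MFLL, and (1) is the objective in their counterexample.

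### 2.3. Positions and the centered state

Extend the ordering by gain to all $(j,k)\in S\times\mathbb Z$, and regard the pairs with $k\le0$ as already performed. The extended order visits the coordinates cyclically. Number its elements by consecutive integers, called *positions*, so that position and rank agree for all large ranks.

After relabeling $S$ as $\{1,\dots,s\}$, the position of $(j,k)$ is
$$j+s(\nu^0_j+k-1)$$
for some $\nu^0\in\mathbb Z^s$. Counting the splits up to a large multiple of $s$ gives $\sum_j\nu_j^0=0$.

Call $A\subset S$ *comparable* if $\max_A|\beta_j|<2\min_A|\beta_j|$. If $S$ is comparable, then $\nu^0=0$ and every rank equals the corresponding position.

Let $Z_n$ be the greedy count vector after $n$ informative splits. Then $N_\ell=Z_{M_\ell}$, and $M_\ell$ is independent of $(Z_n)$. The centered positions of the next available splits form the set
$$\Lambda_n=\{j+s(\nu_j^0+Z_{n,j})-n:\ j\in S\}.$$
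It belongs to the family $\Omega$ of sets of $s$ integers that have distinct residues modulo $s$ and sum $s(s+1)/2$. The sequence $(\Lambda_n)$ is a Markov chain: its $R$th smallest point increases by $s$, and then every point decreases by one. The coefficients affect only $\Lambda_0$. Finally, let
$$\psi_n(k)=\mathbb P(k\in\Lambda_n+s\mathbb N_0)$$
be the probability that position $n+k$ is still unperformed after $n$ informative splits.

## 3. Exact solution under Bernoulli masks

### 3.1. The terminal law

Let $\sigma_i$ exchange the indices $i$ and $i+1$. On Laurent polynomials in $z_1,\dots,z_s$, define
$$T_if=f+(\tau z_i-z_{i+1})\frac{f-\sigma_if}{z_{i+1}-z_i}.$$
These are Demazure–Lusztig operators, and they satisfy the braid relations (Macdonald 2003). Each $T_i$ fixes the polynomials that are symmetric in $z_i,z_{i+1}$. Hence there is a unique family $(H_\nu)_{\nu\in\mathbb Z^s}$ with
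$$H_\nu=\prod_j(z_j/\tau^{j-1})^{\nu_j}\ \text{ if }\nu_1\le\dots\le\nu_s,\qquad H_{\sigma_i\nu}=T_iH_\nu\ \text{ if }\nu_i\le\nu_{i+1}. \tag{2}$$
Up to normalization and parameter conventions, these are the nonsymmetric Hall–Littlewood polynomials.

**Theorem 1 (Exact terminal law).** *The $H_\nu$ are linearly independent. Under Bernoulli masks and the greedy policy, for every $\beta$ and $\ell$,*
$$\sum_{\mathbf n}\mathbb P(N_\ell=\mathbf n)\,H_{\nu^0+\mathbf n}(z)=H_{\nu^0}(z)\left(1-q+q\,\frac{z_1+\dots+z_s}{1+\tau+\dots+\tau^{s-1}}\right)^{\ell}.$$

Theorem 1 identifies the terminal probabilities as the coefficients of one explicit polynomial. At $\tau=1$ we have $H_\nu=z^\nu$, and the identity becomes the multinomial generating function of the exploratory benchmark in MFLL.

### 3.2. The equilibrium

For $y=\{y_1,\dots,y_s\}\in\Omega$, define the energy
$$L(y)=\sum_{j<k}\big\lfloor |y_j-y_k|/s\big\rfloor .$$
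Let $\xi_\tau=\sum_{l=1}^{s-1}(\zeta_l-\zeta_l')$, where the variables are independent and geometric, with $\mathbb P(\zeta_l\ge k)=\mathbb P(\zeta'_l\ge k)=\tau^{lk}$ for $k\ge0$. Then
$$G_\tau(z):=\mathbb Ez^{\xi_\tau}=\prod_{l=1}^{s-1}\frac{(1-\tau^l)^2}{(1-\tau^lz)(1-\tau^l/z)},\qquad\tau<z<1/\tau, \tag{3}$$
and $G_\tau(z)=\infty$ for $0<z\le\tau$.

**Theorem 2 (Gibbs equilibrium and product formula).** *Under Bernoulli masks, for every $\beta$, the law of $\Lambda_n$ converges in total variation to the stationary law*
$$\varpi(y)=\tau^{L(y)}\prod_{l=1}^{s-1}(1-\tau^l).$$
*Moreover, for every $k\in\mathbb Z$,*
$$\lim_{n\to\infty}\psi_n(k)=\varpi\{y:k\in y+s\mathbb N_0\}=\mathbb P(\xi_\tau<k).$$

Theorem 2 has a direct geometric reading. In the absence of ties, consider the signal-weighted side lengths $|\beta_j|2^{-N_j}$ of a cell. Each pair of sides costs a factor $1-\gamma$ for every full doubling that separates them.

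The theorem also settles the range of exponential compression for the imbalance $W_n=\|Z_n-(n/s)\mathbf 1\|_2$.

**Corollary 1 (Sharp compression).** *Under Bernoulli masks, $\sup_n\mathbb Ee^{\eta W_n}<\infty$ if and only if $\eta<\sqrt{s(s-1)}\,\log(1/\tau)$.*

At fixed $\gamma$, this range grows linearly in $s$. The drift argument in Theorem 2 of MFLL gives a range of order $s^{-3/2}$.

## 4. The forest as a randomly pruned tree

We now return to general masks. For $A\subset S$, let $\bar\mu_\ell^A$ be the centered additive component of $\bar\mu_\ell$ on $A$. Let $\mu^A_n$ be the sum of the first $n$ functions $f_i$ that belong to coordinates in $A$.

**Theorem 3 (Random pruning at every depth).** *For every mask law, every $\beta$, every $\ell$ and every comparable $A\subset S$, there is a bounded random integer $D_A\ge0$ such that $\bar\mu^A_\ell=\mathbb E[\mu^A_{D_A}]$. In particular, if $S$ is comparable, then*
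$$\bar\mu_\ell=\mathbb E[\mu_D],\qquad \mathbb ED=q\ell,$$
*and the law of $D$ does not depend on $\beta$.*

The depth $D$ in Theorem 3 can exceed $\ell$. Subsampling makes a branch miss some good splits and perform later ones in their place. On average, this acts as a blurring of the depth of one fixed tree.

Comparability cannot be dropped at small depth. If $\ell=1$ and $|\beta_1|>2|\beta_2|$, then $(1,2)$ outranks $(2,1)$, but only the latter can be performed. At large depth this effect disappears. Put $\rho=2^{-1/s}$.

**Theorem 4 (Random pruning for all coefficients).** *Let Assumption 1 hold.*

*(i) There is a random integer $\xi$, whose law depends only on that of $R$, such that $\psi_n(k)\to\mathbb P(\xi<k)$ for all $\beta$ and $k$. The function $G(z)=\mathbb Ez^\xi$ satisfies $G\le G_\tau$ on $(0,1)$. If also $\mathbb P(R=r+1)\ge\tau'\,\mathbb P(R=r)$ for some $\tau'>0$ and all $r<s$, then $G\ge G_{\tau'}$ on $(0,1)$.*

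*(ii) If $\tau<\rho$, then for every $\beta$, with $\xi$ independent of $M_\ell$,*
$$\big\|\bar\mu_\ell-\mathbb E[\mu_{(M_\ell+\xi)_+}]\big\|_{L^2}=o\big(\|\bar\mu_\ell-\mu\|_{L^2}\big)\qquad(\ell\to\infty).$$

Under Bernoulli masks, $\xi=\xi_\tau$ in law. For fixed-size masks, part (i) places $G$ between two explicit products, with $\tau=1-\frac{m-1}{d-1}$ and, when it is positive, $\tau'=1-\frac{m-1}{d-s+1}$. The two parameters coincide when $s=2$ and merge as $d\to\infty$.

## 5. Statistical consequences of random pruning

### 5.1. Exact bias constants

Put $\bar\omega=\frac1{16s}\sum_{j=1}^s\beta_j^24^{\nu_j^0+j/s}$ and $\tilde q=q\rho/(1-q+q\rho)$.

**Theorem 5 (Exact bias asymptotics).** *Let Assumption 1 hold and let $q<1$. As $\ell\to\infty$,*
$$\mathcal J_{\ell,1}(\pi_{\rm gr})\sim G(\rho^2)\,\frac{\bar\omega\rho^2}{1-\rho^2}\,(1-q+q\rho^2)^\ell\qquad\text{if }\tau<\rho^2,$$
$$\mathcal J_{\ell,\infty}(\pi_{\rm gr})\sim G(\rho)^2\,\frac{\bar\omega\rho^2}{(1-\rho)^2}\,\frac{(1-q+q\rho)^{2\ell}}{\sqrt{4\pi\ell\,\tilde q(1-\tilde q)}}\qquad\text{if }\tau<\rho.$$
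*Under Bernoulli masks, $G$ is the product (3) and both conditions are sharp. When one fails, the corresponding bias divided by its displayed $\ell$-dependent factor tends to infinity.*

Setting $\xi=0$ amounts to treating the informative block as perfectly balanced, which is the idea behind equilibrium replacement in MFLL. Theorem 5 shows that imbalance costs exactly $G(\rho^2)$ for a tree and $G(\rho)^2$ for a forest. For Bernoulli masks with $s=5$ and $\gamma=1/3$, these factors are about $2.26$ and $1.40$.

### 5.2. The price of greedy splitting

Let $\varphi=(1+\sqrt5)/2$, and define
$$\mathcal P_{\ell,B}=\mathcal J_{\ell,B}(\pi_{\rm gr})\big/\inf_\pi\mathcal J_{\ell,B}(\pi),$$
where all policies face the same mask law.

**Theorem 6 (Golden-ratio bound).**

*(i) Suppose that $S$ is comparable and the mask law is arbitrary, or that $m=d$ and $\beta$ is arbitrary. Then $\mathcal P_{\ell,B}\le\varphi$ for all $d,s,\ell$ and $B$.*

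*(ii) If Assumption 1 holds with $\tau<\rho$, then $\limsup_{\ell\to\infty}\sup_B\mathcal P_{\ell,B}\le\varphi$ for every $\beta$.*

*(iii) Neither statement holds with a smaller constant.*

Theorem 6 quantifies the nonoptimality found by MFLL. In these settings, solving their control problem exactly removes at most a fraction $1-1/\varphi\approx38.2\%$ of the objective (1), whatever the dimension.

Every masked policy is also feasible when $m=d$. Part (i) therefore gives
$$\mathcal J_{\ell,B}(\pi)\ge\varphi^{-1}\|\mu-\mu_\ell\|_{L^2}^2$$
for all coefficients, masks and policies.

## 6. Design guidance

The product formula also shows how much of this possible gain ordinary subsampling achieves. Consider a dense model whose gains are evenly spaced on the logarithmic scale.

**Corollary 2 (Best mask size in a dense model).** *Let $d=s$ and $\beta_j^2=4^{-j/s}$. Use Bernoulli masks with $\gamma=\alpha/s$, where $\alpha>\log2$. With $c=(\log4)/\alpha$,*
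$$\lim_{s\to\infty}\lim_{\ell\to\infty}\frac{\|\mu-\bar\mu_\ell\|_{L^2}^2}{\|\mu-\mu_\ell\|_{L^2}^2}=\Gamma(1+c)\,\Gamma(2-c).$$
*This limit is below one exactly when $\alpha>\log4$. Its minimum is $\pi/4$, attained at $\alpha=4\log2$.*

In this model, the bias is smallest with about three candidates per node, however large the dimension. In a sparse model, Theorem 5 shows that the loss from $q<1$ is exponential in $\ell$ and eventually outweighs such constant gains.

## 7. Discussions

In the linear midpoint model, the effect of feature subsampling on the mean forest reduces to one random variable, the pruning depth. Under independent exposure, its limiting law has a closed form, as does the equilibrium geometry of a cell.

The results have three limitations. First, they concern population splits and the bias objective (1). We do not evaluate the noise term of the MSE, and Theorem 6 makes no claim about it. Second, for fixed-size masks with $s\ge3$ we bound $G$ but do not compute it. Third, we do not know whether the golden-ratio bound holds at every finite depth when subsampling is combined with widely separated coefficients.

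---

# Supplementary Material

## Appendix A. Technical preparation and results

### A.1. Comparison of policies

For $a\in\mathbb Z^s$ and $c\in\mathbb Z$, put $\chi_c(a)=\sum_j(a_j-c)_+$. Write $a\preceq a'$ if $\chi_c(a)\le\chi_c(a')$ for all $c$. This holds when $a\le a'$ coordinatewise. With $e_j$ the $j$th unit vector, we also have $a+e_j\preceq a+e_{j'}$ when $a_j\le a_{j'}$. Hence a vector whose entries differ by at most one is $\preceq$ every integer vector with the same sum.

**Lemma 1.** *Let $Q_n$ and $Q'_n$ be processes in $\mathbb Z^s$. At each step, $Q$ lowers its $r$th largest entry by one, where the indices $r\in\{1,\dots,s,\infty\}$ are i.i.d. and $\infty$ means no change. The process $Q'$ does the same with an index $r'$ whose conditional law, given the past, is stochastically at least that of $r$. If $Q_0\preceq Q_0'$, then $\mathbb E\chi_0(Q_n)\le\mathbb E\chi_0(Q_n')$ for all $n$.*

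For a position $i$, put
$$a^*(i)_j=\lfloor(i-j)/s\rfloor+1,\qquad a(i)=a^*(i)-\nu^0.$$
Then $a(i)_j$ is the largest $k$ for which $(j,k)$ has position at most $i$. Thus $\chi_0(a(i)-N_t)$ counts the unperformed splits at positions up to $i$.

If the next split of coordinate $j$ has position $y_j$, then $a(i)_j-N_{t,j}=\lfloor(i-y_j)/s\rfloor+1$. This is nonincreasing in $y_j$, so greedy CART always lowers a largest exposed entry of $a(i)-N_t$. For any vector sorted using only the past, the index of the first exposed entry has the same law, and no policy can choose an earlier index. Lemma 1 therefore gives, for every policy $\pi$,
$$\mathbb E_{\pi_{\rm gr}}\chi_0(a(i)-N_\ell)\le\mathbb E_\pi\chi_0(a'-N_\ell)\qquad\text{whenever }a(i)\preceq a'. \tag{A.1}$$
Taking $a'=a(i)$ yields
$$\sum_{k\le n}F_k\le\sum_{k\le n}F_k^\pi\qquad\text{for all }n\ge1. \tag{A.2}$$

### A.2. An inequality for randomly pruned trees

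Write $\langle x,x'\rangle_w=\sum_{i\ge1}w_ix_ix_i'$, with norm $\|\cdot\|_w$. Put $\lambda=1/(2\varphi)$, so that $4\lambda^2+2\lambda=1$ and $4\lambda>1$.

**Lemma 2.** *For any $\beta$ and any random integer $D\ge0$, set $\tilde F_i=\mathbb P(D<i)$ and $v_i=\mathbb E\min(1,\lambda w_{D+1}/w_i)$. Then $\|\tilde F-v\|_w\le\varphi^{-1}\|\tilde F\|_w$.*

## Appendix B. Proofs of main results

### B.1. Proof of Theorem 1

We show that one greedy step multiplies $H_\nu$ by a linear form. Let $r_j(\nu)$ be the rank of $j+s\nu_j$, from the smallest, among these $s$ numbers. We claim that
$$\sum_j\tau^{r_j(\nu)-1}H_{\nu+e_j}=(z_1+\dots+z_s)H_\nu. \tag{A.3}$$
We use two facts: $T_i$ commutes with multiplication by polynomials symmetric in $z_i,z_{i+1}$, and $T_iz_{i+1}=\tau z_i$.

First let $\nu$ be weakly increasing, so that $r_j(\nu)=j$. If $j$ is the last index in a block of equal entries, then (2) gives $H_{\nu+e_j}=H_\nu z_j/\tau^{j-1}$. The same formula propagates down the block, because $\nu_j=\nu_{j+1}$ implies
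$$H_{\nu+e_j}=T_jH_{\nu+e_{j+1}}=H_\nu\,T_jz_{j+1}/\tau^j=H_\nu z_j/\tau^{j-1}.$$
Summing over $j$ proves (A.3) for such $\nu$.

Next suppose that (A.3) holds for $\nu$ and that $\nu_i<\nu_{i+1}$. In every $\nu+e_j$, entry $i$ is at most entry $i+1$. Hence $T_iH_{\nu+e_j}=H_{\sigma_i\nu+e_{\sigma_i(j)}}$. Also $r_{\sigma_i(j)}(\sigma_i\nu)=r_j(\nu)$. Applying $T_i$ to (A.3) therefore proves it for $\sigma_i\nu$. Every vector is reached from a weakly increasing one by such moves, so (A.3) holds in general.

From the state $\nu=\nu^0+N_t$, the process stays put with probability $1-q$. It moves to $\nu+e_j$ with probability $q\tau^{r_j(\nu)-1}/(1+\dots+\tau^{s-1})$. Iterating (A.3) gives the stated identity.

It remains to prove linear independence. The polynomial $T_iz^\kappa$ involves only exponents on the segment from $\kappa$ to $\sigma_i\kappa$. If $\kappa_i<\kappa_{i+1}$, it equals $\tau z^{\sigma_i\kappa}$ plus terms from the interior of that segment. By induction, $H_\nu$ is a nonzero multiple of $z^\nu$ plus monomials whose exponents have smaller Euclidean norm. The family is thus triangular with respect to the monomials. ∎

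### B.2. Proof of Theorem 2

We first check the balance equations, and then sum over configurations with one marked point.

**Step 1: Invariance.** The predecessors of $y$ are obtained by lowering one point $y_j$ by $s$ and then translating by one. Let
$$u=\#\{k:y_k>y_j\},\qquad u'=\#\{k:y_k<y_j-s\}.$$
Lowering $y_j$ changes $L$ by $u-u'$, since a point between $y_j-s$ and $y_j$ contributes zero both before and after. The lowered point has rank $u'+1$. Under the weights $\tau^L$, the flow from this predecessor into $y$ is therefore
$$\tau^{L(y)+u}/(1+\dots+\tau^{s-1}).$$
As $j$ varies, $u$ takes each value $0,\dots,s-1$ once. The total inflow is $\tau^{L(y)}$, so $\tau^L$ is invariant.

**Step 2: A one-sided sum.** Write $(u)_a=\prod_{l=0}^{a-1}(1-u\tau^l)$ and $\phi(k)=\max(k,-1-k)$. For $0<u<1$, let
$$C_a(u)=\sum_{k\in\mathbb N_0^a}u^{k_1+\dots+k_a}\,\tau^{\sum_{r<r'}\phi(k_{r'}-k_r)},\qquad C_0=1.$$
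The terms with $k_1=0$ sum to $C_{a-1}(\tau u)$. The remaining terms sum to $uC_a(u)$, by the bijection $k\mapsto(k_2,\dots,k_a,k_1-1)$ and the symmetry $\phi(k)=\phi(-1-k)$. Hence $C_a(u)=1/(u)_a$.

**Step 3: The marked sum.** Put $h=s-1$. For $\tau<z<1/\tau$, let
$$\Xi(z)=\sum_{y\in\Omega}\tau^{L(y)}\sum_{p\in y}z^p.$$
Given a marked point $p$, write the other points as $p+r+sk_r$ for $r=1,\dots,h$. The sum constraint forces $p=1-\sum_rk_r$. Marked configurations thus correspond bijectively to $k\in\mathbb Z^h$.

Let $A=\{r:k_r\ge0\}$, $a=|A|$ and $b=h-a$. For $r\notin A$, put $k_r'=-1-k_r\ge0$. The pairs of points contribute to $L$ as follows.

- The marked point and point $r$ contribute $k_r$ if $r\in A$, and $k_r'$ otherwise.
- A pair $r\in A$, $r'\notin A$ contributes $k_r+k'_{r'}+\mathbf 1\{r>r'\}$.
- A pair $r<r'$ contributes $\phi(k_{r'}-k_r)$ if both lie in $A$, and $\phi(k'_r-k'_{r'})$ if neither does.

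Also $p=1+b-\sum_{A}k_r+\sum_{A^c}k_r'$. Summing the indicator terms over all sets $A$ of size $a$ gives the Gaussian binomial coefficient $(\tau)_h/((\tau)_a(\tau)_b)$. By Step 2,
$$\begin{aligned}\Xi(z)&=\sum_{a+b=h}\frac{(\tau)_h}{(\tau)_a(\tau)_b}\,z^{1+b}\,C_a(\tau^{b+1}/z)\,C_b(\tau^{a+1}z)\\&=\frac{z\,(\tau)_h}{(\tau z)_h(\tau/z)_h}\sum_{a+b=h}\frac{(\tau z)_a}{(\tau)_a}\cdot\frac{(\tau/z)_b\,z^b}{(\tau)_b}.\end{aligned}$$
The $q$-binomial theorem states that $\sum_a\frac{(u)_a}{(\tau)_a}v^a=\frac{(uv)_\infty}{(v)_\infty}$ for $|v|<1$ (Gasper and Rahman 2004, Section 1.3). The last sum is therefore the coefficient of $v^h$ in
$$\frac{(\tau zv)_\infty}{(v)_\infty}\cdot\frac{(\tau v)_\infty}{(zv)_\infty}=\frac1{(1-v)(1-zv)},$$
which is $1+z+\dots+z^h$. Setting $z=1$ gives $\sum_y\tau^{L(y)}=1/(\tau)_h$, so $\varpi$ is a probability law. For general $z$ we obtain
$$\mathbb E_\varpi\sum_{p\in y}z^p=(z+\dots+z^s)\,G_\tau(z).$$
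For $\tau<z<1$, division by $1-z^s$ gives
$$\sum_kz^k\,\varpi\{y:k\in y+s\mathbb N_0\}=\frac z{1-z}G_\tau(z)=\sum_kz^k\,\mathbb P(\xi_\tau<k).$$
The Laurent coefficients on the two sides must agree.

**Step 4: Convergence.** Repeated steps with $R=1$ perform the missing splits in order. They lead from any state to $\{1,\dots,s\}$, which has a self-loop. Since $\varpi$ is stationary and has full support, every state is recurrent. The chain is thus irreducible, aperiodic and positive recurrent. ∎

### B.3. Proof of Theorem 3

We apply (A.1) with greedy CART on both sides. Within a comparable set $A$, all $k$th splits precede all $(k+1)$th splits, for every $k\in\mathbb Z$. Let $(j,k)$ and $(j',k')$ be consecutive splits of $A$, so that $k\le k'$. We claim that
$$\mathbb P(N_{\ell,j}<k)\le\mathbb P(N_{\ell,j'}<k').$$

This is clear if $j=j'$. Otherwise, let $i$ be the position of $(j,k)$ and put $a=a(i-1)$. Then $a_j=k-1\le k'-1=a_{j'}$, so $a(i)=a+e_j\preceq a+e_{j'}$. By (A.1),
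$$\mathbb E\chi_0(a+e_j-N_\ell)\le\mathbb E\chi_0(a+e_{j'}-N_\ell).$$
Subtracting $\mathbb E\chi_0(a-N_\ell)$ from both sides proves the claim.

The probability of missing the $n$th split of $A$ is thus nondecreasing in $n$, and it equals one for large $n$. It can therefore be written as $\mathbb P(D_A<n)$, which gives the representation. If $A=S$, then $\mathbb ED=\sum_i(1-F_i)=\mathbb EM_\ell$. The law of $D$ is free of $\beta$ because $\nu^0=0$. ∎

### B.4. Proof of Theorem 4

The solved Bernoulli chain supplies a uniform tail bound, and dominated convergence then gives the approximation.

**Step 1: Domination.** By Assumption 1, $R$ is smaller than its Bernoulli counterpart in likelihood ratio order, and hence stochastically. Start the Bernoulli chain at $\{j+s\nu_j\}\sim\varpi$, so that $\sum_j\nu_j=0$. With $c=\max_j|\nu_j^0|$, we have
$$a(i)\preceq a^*(i+cs)\preceq a^*(i+cs)-\nu.$$
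Apply Lemma 1 in informative time with $i=n+k$. By Theorem 2,
$$\sum_{k'\le k}\psi_n(k')\le\mathbb E(k+cs-\xi_\tau)_+ . \tag{A.4}$$
We also use the identity, valid for any random integer $\xi$ and $0<z<1$,
$$\sum_kz^k\,\mathbb E(k-\xi)_+=\frac{z}{(1-z)^2}\,\mathbb Ez^\xi. \tag{A.5}$$

**Step 2: Part (i).** The left side of (A.4) bounds $\mathbb P(\min\Lambda_n\le k)$. The points have a fixed sum, so $(\Lambda_n)$ is tight and has a stationary law. As in B.2, the state $\{1,\dots,s\}$ is accessible from every state and has a self-loop. Its class is therefore positive recurrent and aperiodic, and all other states are transient. By tightness, the chain enters this class almost surely. Its law thus converges to a limit that does not depend on $\Lambda_0$.

Hence $\psi_n(k)$ has a limit, which tends to $0$ as $k\to-\infty$ and to $1$ as $k\to\infty$. Theorem 3, applied to comparable coefficients, shows that this limit is nondecreasing in $k$. It is therefore of the form $\mathbb P(\xi<k)$.

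Taking $c=0$ in (A.4) and using Fatou's lemma gives $\mathbb E(k-\xi)_+\le\mathbb E(k-\xi_\tau)_+$. By (A.5), $G\le G_\tau$. For the lower bound, exchange the roles: start the Bernoulli chain with parameter $\tau'$ at $\{1,\dots,s\}$, and start the given chain in equilibrium.

**Step 3: Averaging over the clock.** Let $(z,p)$ be $(\rho,2)$ or $(\rho^2,1)$, and suppose that $\tau<z$. The second pair is needed for Theorem 5. Define sequences on $\mathbb Z$ by
$$b_n=z^n\mathbb P(M_\ell=n),\qquad g_k=z^k\mathbb P(\xi<k),\qquad g_k^*=z^k\sup_n\psi_n(k),$$
$$x_i=\sum_nb_nz^{i-n}\psi_n(i-n),\qquad\tilde x=b*g.$$
Here $z^{-i}x_i$ is the probability of missing position $i$, and $z^{-i}\tilde x_i=\mathbb P(M_\ell+\xi<i)=:\tilde F_i$.

By (A.4) and (A.5), $g^*$ is summable. For fixed $n_1$ and $i_0$, Young's inequality gives
$$\|x-\tilde x\|_p\le\|b\mathbf 1_{n<n_1}\|_p\|g^*\|_1+\|b\|_p\sum_k\sup_{n\ge n_1}|z^k\psi_n(k)-g_k|,$$
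$$\|(b*g^*)\mathbf 1_{i\le i_0}\|_p\le\|b\mathbf 1_{n<n_1}\|_p\|g^*\|_1+\|b\|_p\sum_{k\le i_0-n_1}g_k^*.$$
The sequence $b$ is $(1-q+qz)^\ell$ times the $\mathrm{Binomial}(\ell,qz/(1-q+qz))$ mass function. Hence $\|b\mathbf 1_{n<n_1}\|_p=o(\|b\|_p)$. Letting $\ell\to\infty$ and then $n_1\to\infty$, we obtain
$$\|x-\tilde x\|_p+\|(x+\tilde x)\mathbf 1_{i\le i_0}\|_p=o(\|b\|_p). \tag{A.6}$$

**Step 4: Part (ii).** Choose $i_0$ beyond which ranks and positions agree. For $i>i_0$ we have $w_i=\omega_i\rho^{2i}$, where $\omega$ is positive and $s$-periodic with mean $\bar\omega$. The finitely many earlier splits have positions at most $i_0$, so (A.6) makes their contribution negligible.

With $p=2$, (A.6) gives $\|F-\tilde F\|_w=o(\|b\|_2)$. Since $\|\tilde x\|_2\ge(\max_kg_k)\|b\|_2$, it also shows that $\|\tilde F\|_w$ is at least a constant multiple of $\|b\|_2$ for large $\ell$. Thus $\|F-\tilde F\|_w=o(\|F\|_w)$. By the orthogonality of the $f_i$, this is part (ii). ∎

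### B.5. Proof of Theorem 5

We keep the notation of B.4. By (A.6), the bias under consideration is
$$\sum_{i\in\mathbb Z}\omega_i\tilde x_i^p+o(\|b\|_p^p).$$
Since $q<1$, the local limit theorem for the binomial law gives $\|b(\cdot-k)-b\|_p=o(\|b\|_p)$ for each fixed $k$. By dominated convergence,
$$\big\|b*g-\|g\|_1b\big\|_p=o(\|b\|_p).$$
The same shift estimate gives $\sum_i\omega_ib_i^p\sim\bar\omega\|b\|_p^p$. The bias is therefore asymptotic to $\bar\omega\|g\|_1^p\|b\|_p^p$, where $\|g\|_1=zG(z)/(1-z)$.

For the tree, $\|b\|_1=(1-q+q\rho^2)^\ell$. For the forest, the local limit theorem gives
$$\|b\|_2^2\sim\frac{(1-q+q\rho)^{2\ell}}{\sqrt{4\pi\ell\,\tilde q(1-\tilde q)}}.$$

For sharpness, take Bernoulli masks with $\tau\ge z$. Bound $x_i$ from below by keeping only the terms with $|i-n|\le K$. The preceding argument applies to this finite sum. It shows that the lower limit of the bias divided by $\|b\|_p^p$ is at least $\bar\omega(\sum_{|k|\le K}g_k)^p$. This diverges as $K\to\infty$, because $G_\tau(z)=\infty$. ∎

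### B.6. Proof of Theorem 6

The upper bounds combine (A.2) with Lemma 2. Summation by parts in (A.2) gives
$$\sum_iu_iF_i\le\sum_iu_iF_i^\pi$$
whenever $u_i$ decreases to zero. The choice $u=w$ shows that greedy CART minimizes the first sum in (1). It therefore suffices to treat $B=\infty$.

For $v$ as in Lemma 2, the sequence $w_iv_i=\mathbb E\min(w_i,\lambda w_{D+1})$ decreases to zero. Hence, for every policy,
$$\|F^\pi\|_w^2\ge2\langle v,F^\pi\rangle_w-\|v\|_w^2\ge2\langle v,F\rangle_w-\|v\|_w^2=\|F\|_w^2-\|F-v\|_w^2. \tag{A.7}$$

**Part (i).** Here $F_i=\mathbb P(D<i)$, either by Theorem 3 or with $D=\ell$ when $m=d$. By Lemma 2, the right side of (A.7) is at least $(1-\varphi^{-2})\|F\|_w^2=\varphi^{-1}\|F\|_w^2$.

**Part (ii).** Take $D=(M_\ell+\xi)_+$. Theorem 4 and Lemma 2 give $\|F-v\|_w\le(\varphi^{-1}+o(1))\|F\|_w$. Now apply (A.7).

**Part (iii).** Let $\theta=2/(3\varphi)$. Let $V,V'$ be independent nonnegative random integers with $\mathbb P(V\ge r)=\mathbb P(V'\ge r)=3\theta4^{-r}$ for $r\ge1$. Then $\mathbb EV=\theta$ and
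$$\frac{1+3\,\mathbb EV}{\mathbb E4^{\min(V,V')}}=\frac{1+3\theta}{1+9\theta^2/4}=\varphi.$$
Fix $\varepsilon>0$. Approximate this law by a bounded law with rational probabilities and mean $\theta'\in(0,1)$, keeping the ratio above $\varphi-\varepsilon$. Let $s$ be a common denominator of the probabilities. Take $d=m=s$, distinct $\beta_j^2\in[1,1+\varepsilon]$, any integer $K\ge\max V$, and $\ell=(K-\theta')s$.

Greedy CART splits $\theta's$ coordinates $K-1$ times and the others $K$ times. Hence
$$12\,\mathcal J_{\ell,\infty}(\pi_{\rm gr})\ge s4^{-K}(1+3\theta').$$
Let $\pi$ produce a uniformly random permutation of a count vector whose entries have the empirical law of $K-V$. Then
$$12\,\mathcal J_{\ell,\infty}(\pi)\le(1+\varepsilon)s4^{-K}\,\mathbb E4^{\min(V,V')}.$$
Thus $\mathcal P_{\ell,\infty}\ge(\varphi-\varepsilon)/(1+\varepsilon)$ at arbitrarily large depths. For small $\varepsilon$, this example meets the hypotheses of both (i) and (ii). ∎

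## Appendix C. Additional proofs and technical details

### C.1. Proof of Lemma 1

Couple the indices so that $r\le r'$ at every step. It suffices to show that one step preserves $a\preceq a'$. This is clear if $r'=\infty$. Otherwise, sort both vectors in decreasing order. The step lowers $\chi_c(a)$ by $\mathbf 1\{a_r>c\}$ and $\chi_c(a')$ by $\mathbf 1\{a'_{r'}>c\}$.

A violation would require $\chi_c(a)=\chi_c(a')$ and $a_r\le c<a'_{r'}$. Then $a$ has fewer than $r$ entries above $c$, while $a'$ has at least $r$. Since $\chi_{c+1}(a)=\chi_c(a)-\#\{j:a_j>c\}$, this gives $\chi_{c+1}(a)>\chi_{c+1}(a')$, a contradiction. ∎

### C.2. Proof of Lemma 2

For $n\ge0$, put $\delta_i^n=\mathbf 1\{i>n\}-\min(1,\lambda w_{n+1}/w_i)$. We show that
$$\langle\delta^n,\delta^{n'}\rangle_w\le\varphi^{-2}\sum_{i>n'}w_i\qquad(n\le n'). \tag{A.8}$$
Averaging over two independent copies of $D$ then gives $\|\tilde F-v\|_w^2\le\varphi^{-2}\|\tilde F\|_w^2$.

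We prove (A.8) separately for the splits of each coordinate. Let $a$ be the gain of the coordinate's first split of rank above $n$, and put $y=\lambda w_{n+1}/a\ge\lambda$. If the coordinate has an earlier split, then $4a\ge w_{n+1}$, so $y\le4\lambda$. On this coordinate, $\delta^n$ takes the following values:

- $-y4^{-r}$ at an earlier split of gain $4^ra$, where $r\ge1$;
- $(1-y)_+$ at the split of gain $a$;
- $0$ at all later splits, because $4\lambda>1$.

In particular, $\delta^n$ vanishes on the coordinate if $y>4\lambda$. Define $a'$ and $y'$ in the same way from $n'$. We may assume that $y,y'\in[\lambda,4\lambda]$. The coordinate contributes $\varphi^{-2}\cdot\frac43a'=\frac{16}3\lambda^2a'$ to the right side of (A.8).

If $a'<a$, then $w_i\delta_i^{n'}=-y'a'$ wherever $\delta_i^n\ne0$. The contribution to the left side is thus at most $yy'a'/3\le\frac{16}3\lambda^2a'$.

If $a'=a$, put $\kappa(y)=y^2/3+(1-y)_+^2$. By the Cauchy–Schwarz inequality, the contribution is at most
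$$a\big[yy'/3+(1-y)_+(1-y')_+\big]\le a\sqrt{\kappa(y)\kappa(y')}.$$
The function $\kappa$ is convex, with $\kappa(4\lambda)=\frac{16}3\lambda^2$ and $\kappa(\lambda)=\frac43\lambda^2+1-2\lambda=\frac{16}3\lambda^2$. This proves (A.8). ∎

### C.3. Proof of Corollary 1

Let $\Delta=Z_n-(n/s)\mathbf 1$. The points of $\Lambda_n$ are $s\Delta_j+O(1)$, uniformly in $n$. Hence $L(\Lambda_n)=\sum_{j<k}|\Delta_j-\Delta_k|+O(1)$.

A sorted vector with zero sum is a nonnegative combination of the centered indicators of $\{1,\dots,r\}$, for $1\le r<s$. The pairwise sum is linear on this cone. On the $r$th generator it equals $r(s-r)$, while the Euclidean norm is $\sqrt{r(s-r)/s}$. The triangle inequality gives
$$\sum_{j<k}|\Delta_j-\Delta_k|\ge\sqrt{s(s-1)}\,\|\Delta\|_2,$$
with equality along the first generator.

Stationarity implies $\mathbb P(\Lambda_n=y)\le\varpi(y)/\varpi(\Lambda_0)$, so the moments are bounded below the stated threshold. At or above it, the corresponding equilibrium sum diverges along the first generator. Fatou's lemma then shows that the moments are unbounded. ∎

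### C.4. Proof of Corollary 2

Here $q=1$, $w_i=4^{-i/s}/16$ and $\tau\le e^{-\alpha/s}<\rho$. By Theorem 4(ii) and monotone convergence, the inner limit is $\mathbb E4^{-\max(\xi_\tau,\xi'_\tau)/s}$, where $\xi_\tau'$ is an independent copy. For $|\theta|<\alpha$, (3) gives
$$G_\tau(e^{\theta/s})=\prod_{l<s}\left(1-\frac{\sinh^2(\theta/2s)}{\sinh^2(l\log\tau/2)}\right)^{-1}\longrightarrow\prod_{l\ge1}\Big(1-\frac{\theta^2}{l^2\alpha^2}\Big)^{-1}=\frac{\pi\theta/\alpha}{\sin(\pi\theta/\alpha)}.$$
The convergence is dominated, because each ratio is at most $\theta^2/(l\alpha)^2$. Thus $\alpha\xi_\tau/s$ converges to a standard logistic variable.

The bound $4^{-\max(\xi_\tau,\xi_\tau')/s}\le2^{-(\xi_\tau+\xi'_\tau)/s}$ and the condition $\alpha>\log2$ give uniform integrability. The outer limit is therefore
$$\int_0^1 2u\Big(\frac{1-u}u\Big)^c\,du=\Gamma(1+c)\Gamma(2-c).$$
This function is strictly log-convex and symmetric about $c=1/2$. It equals $1$ at $c=0$ and $c=1$, and $\pi/4$ at $c=1/2$. ∎

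### C.5. Uniform tie-breaking

MFLL break ties uniformly at each node. This agrees with our rule unless $|\beta_j/\beta_k|$ is an integer power of two for some $j\ne k$.

When $S$ is comparable, Theorem 3 with $A=S$ and Theorem 6(i) also hold under their rule, except that the law of $D$ then depends on the pattern of ties. Indeed, the argument for (A.1) applies to both rules at every position that ends a block of equal gains. The two rules therefore have the same sum of miss probabilities over each block. Tied splits belong to coordinates with equal $|\beta_j|$, so by symmetry uniform tie-breaking replaces $F$ by its block averages. This preserves monotonicity. Finally, $w_i$ and $w_iv_i$ are constant on blocks, so the proof in B.6 uses (A.2) only at block ends.
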